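# How Much Regularization Do Polygonal Langevin Algorithms Need? Sharp thresholds for element-wise taming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TheoPouLa algorithm of Lim and Sabanis tames each coordinate of a stochastic gradient separately and adds a regularization term $\eta\theta|\theta|^{2r}$. We determine exactly how much regularization it needs. Suppose that the loss is dissipative, its curvature grows like $|\theta|^{q-1}$, and the gradient noise grows like $|\theta|^s$. In dimension at least three, the algorithm with $\eta>0$ approximates the Gibbs measure for all such problems if and only if $q<4r+3$ and $s<2r+1$. For $\eta=0$ the condition is $q\le2$ and $s<1$. Inside these ranges the error is $O(\sqrt\lambda)$ in the learning rate $\lambda$. Outside them the algorithm fails on strongly convex losses: without regularization it is transient at every learning rate, and with too little its invariant measure escapes to infinity as $\lambda\to0$. One of our examples has an exact gradient of linear growth, so the instability is created by the taming. This example also shows that the coordinate-wise tamed Langevin algorithm TULAc need not be ergodic under its published hypotheses.

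## 1 Introduction

We consider the minimization over $\mathbb R^d$ of
$$u(\theta)=f(\theta)+\frac{\eta}{2r+2}|\theta|^{2r+2},\qquad \eta\ge0,\ r\ge0,$$
where $g=\nabla f$ is available through an unbiased estimator $G(\theta,X)$. Write $w(\theta)=\eta\theta|\theta|^{2r}$ and $h=\nabla u=g+w$. Langevin-based algorithms discretize
$$\mathrm dZ_t=-h(Z_t)\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t, \tag{1}$$
whose invariant law $\pi_\beta\propto e^{-\beta u}$ concentrates near the minimizers of $u$ for large $\beta$.

Lim and Sabanis (2024) proposed the following discretization, called TheoPouLa. For $\lambda,\varepsilon>0$ let
$$\tau(x)=\frac{x}{1+\sqrt\lambda|x|},\qquad T(x)=\tau(x)\Big(1+\frac{\sqrt\lambda}{\varepsilon+|x|}\Big),$$
and let scalar functions act on vectors element-wise. With i.i.d. data $X_n$ and independent standard Gaussian vectors $\xi_n$, the iterates are
$$\theta_{n+1}=\theta_n-\lambda H_\lambda(\theta_n,X_{n+1})+\sqrt{2\lambda/\beta}\,\xi_{n+1},\qquad H_\lambda(\theta,x)=T(G(\theta,x))+\frac{w(\theta)}{1+\sqrt\lambda|\theta|^{2r}}. \tag{2}$$

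The regularizer appears in that work in three forms. The theorems take $\eta>0$ and $r\ge q/2$, where $q-1$ is the growth order of the local Lipschitz constant of $G$. The main experiments take $r=0$. A remark states that $\eta=0$ is enough when the loss is dissipative. This raises a question: *if the loss already confines the diffusion (1), how much regularization does the algorithm still need?*

Section 2 gives the answer, and Section 3 compares it with existing guarantees. Section 4 treats a network with two parameters. The main results are proved in Section 5 from lemmas whose proofs are in the Appendix.

### 1.1 Related work: tamed Langevin algorithms and sign-based methods

Brosse et al. (2019) introduced the tamed algorithm TULA and its coordinate-wise version TULAc. Schemes that divide the whole gradient by one scalar have since been analysed under weak conditions; see Lovas et al. (2023) and Lytras and Sabanis (2023). Later results on element-wise schemes require more. Lim and Sabanis (2024) and Lim et al. (2022) use a high-order term that dominates the loss. Johnston et al. (2024) and Lytras et al. (2026) impose an additional condition for their coordinate-wise variants, which in the latter work is dissipativity of every coordinate separately. Zhou and Chen (2026) quantify the bias caused by denominators that depend on the sampled gradient.

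For large gradients, element-wise taming acts like sign descent, whose weaknesses are known. Karimireddy et al. (2019) showed that skewed noise can reverse its mean direction, and that it can stall on a nonsmooth convex function because the sum of the coordinates is conserved. Our noisy example and the example of Section 4 build on these two ideas. Reddi et al. (2018) defeated Adam with an adversarial gradient sequence of the form $C,-1,-1$. Our main example produces this pattern from a single strongly convex function. Parshakova et al. (2026) prove non-convergence of Muon on convex Lipschitz functions. Besançon and Le (2026) use a smoothed maximum on $\mathbb R^3$ to make diagonal AdaGrad diverge at large step sizes.

### 1.2 Our contributions

- We give a necessary and sufficient condition on $(q,s,r)$ for TheoPouLa to approximate $\pi_\beta$. For exact gradients of a dissipative loss, the requirement $r\ge q/2$ becomes $r>(q-3)/4$, and this is optimal.
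- We construct a smooth, strongly convex loss, with a gradient of linear growth, on which every saturating element-wise scheme without regularization is transient. The same loss works at all learning rates and temperatures.
- We show that a weak regularizer can hide this failure. The chain is then geometrically ergodic, but its stationary error grows like $\lambda^{-1/(4r+2)}$ as $\lambda\to0$.

## 2 Sharp Thresholds for TheoPouLa

### 2.1 Preliminaries and Assumptions

When $\eta=0$ we set $r=0$. We write
$$\nu=2r+1,\qquad R_\lambda=\lambda^{-1/(2\nu)},\qquad v(\theta)=1+|\theta|.$$
For a signed measure $\mu$, let $\|\mu\|_p=\int v^p\,\mathrm d|\mu|$. The Wasserstein distances are denoted by $W_1$ and $W_2$. The temperature $\beta>0$ is fixed. The positive constants $c,C,k$ may change from line to line. The function $f$ is continuously differentiable, $G$ is measurable, and $q\ge1$, $s\ge0$, $L>0$.

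**Assumption 1.** For all $\theta,\theta'$, $\ |g(\theta)-g(\theta')|\le L(1+|\theta|+|\theta'|)^{q-1}|\theta-\theta'|$.

**Assumption 2.** For all $\theta$, $\ \mathbb EG(\theta,X)=g(\theta)$ and $\mathbb E|G(\theta,X)-g(\theta)|^2\le L^2v(\theta)^{2s}$.

**Assumption 3.** $\liminf_{|\theta|\to\infty}\langle\theta,g(\theta)\rangle/|\theta|^{2r+2}\ge0$, with strict inequality if $\eta=0$.

For $\eta=0$, Assumption 3 is the usual dissipativity condition. For $\eta>0$ it is weaker, and it is automatic when $q<2r+1$. Strongly convex losses always satisfy it. No continuity of $G(\cdot,x)$ is required.

The condition that governs the algorithm is
$$s<2r+1\qquad\text{and}\qquad\begin{cases}q<4r+3&\text{if }\eta>0,\\ q\le2&\text{if }\eta=0.\end{cases} \tag{$\star$}$$

### 2.2 Mechanism of the instability

This subsection is motivation only. Let $S=\theta^{(1)}+\theta^{(2)}+\theta^{(3)}$. The convex function $4\max_{i\le3}\theta^{(i)}-S$ has a valley that rises in the direction $(1,1,1)$. On the three walls of the valley its gradients are the permutations of $(3,-1,-1)$. Their entries sum to $+1$, but their signs sum to $-1$. A gradient step therefore lowers $S$, while a saturated element-wise step raises it. The iterates bounce between the walls and climb the valley.

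Smoothing removes this effect only if the edges are rounded on the scale of one step. A dissipative gradient has size at least of order $|\theta|$. For it to turn over ever shorter distances, the curvature must grow faster than $|\theta|$. This suggests the threshold $q=2$.

When $\eta>0$, the regularizer overtakes the tamed gradient at radius $R_\lambda$, so the climb must happen before that radius. A saturated gradient has size $\lambda^{-1/2}$ and a step has length $\lambda^{1/2}$. The curvature needed is thus $\lambda^{-1}=R_\lambda^{4r+2}$, which suggests $q=4r+3$.

### 2.3 Convergence and Divergence Analysis

**Theorem 1.** *Let $d\ge1$, let Assumptions 1–3 and $(\star)$ hold, and let $p\ge1$. There are $\lambda_0,c,C,k>0$ such that, for all $\lambda\le\lambda_0$, $\varepsilon>0$, $\theta_0\in\mathbb R^d$ and $n\ge0$,*
$$\|\mathcal L(\theta_n)-\pi_\beta\|_p\le Cv(\theta_0)^k\big(\sqrt\lambda+e^{-c\lambda n}\big).$$
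*Bounds of the same form hold for $W_1(\mathcal L(\theta_n),\pi_\beta)$, $W_2^2(\mathcal L(\theta_n),\pi_\beta)$ and $|\mathbb Eu(\theta_n)-\pi_\beta(u)|$.*

Call a recursion
$$\theta_{n+1}=\theta_n-a\,\psi(G(\theta_n,X_{n+1}))+\sigma\xi_{n+1} \tag{3}$$
a *saturating scheme* if $a,\sigma>0$ and $\psi:\mathbb R\to\mathbb R$ is bounded and Borel, with $\psi(x)\to\pm1$ as $x\to\pm\infty$. TheoPouLa with $\eta=0$ is the case $a=\sqrt\lambda$, $\psi=\sqrt\lambda\,T$. TULAc is the case $a=1$, $\psi(x)=\lambda x/(1+\lambda|x|)$. Element-wise clipping and sign descent with Gaussian noise are also included.

**Theorem 2.** *Let $d\ge3$ and $q>2$. There is a smooth, $1$-strongly convex $f$, satisfying Assumption 1 and $|g|\le Cv$, with the following property. For $G=g$, every saturating scheme and every starting point,*
$$\mathbb P\big(|\theta_n|\to\infty\big)=1,\qquad \mathbb P\big(\liminf_n|\theta_n|/n>0\big)>0 .$$
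*The same conclusion holds for $f=|\theta|^2/2$ and a suitable $G$ satisfying Assumption 2 with $s=1$.*

**Remark.** For this loss the *untamed* Euler scheme satisfies $\mathbb E|\theta_1|^2\le(1-\lambda+C\lambda^2)|\theta_0|^2+C\lambda$ when $\lambda\le1$. Its second moments are therefore bounded in time for small $\lambda$.

**Theorem 3.** *Let $d\ge3$, $\eta>0$, $r\ge0$ and $\beta>0$. There is a smooth, $1$-strongly convex $f$, satisfying Assumption 1 with $q=4r+3$, with the following property. For $G=g$, all small $\lambda$ and all $\varepsilon>0$, the chain (2) is geometrically ergodic, and its invariant law $\pi^\lambda$ satisfies*
$$\pi^\lambda\big(cR_\lambda\le|\theta|\le CR_\lambda\big)\ge1-Ce^{-cR_\lambda/\sqrt\lambda},\qquad cR_\lambda\le W_1(\pi^\lambda,\pi_\beta)\le CR_\lambda ,$$
*with $c,C$ independent of $\lambda$ and $\varepsilon$. The same conclusion holds for $f=|\theta|^2/2$ and a suitable $G$ satisfying Assumption 2 with $s=2r+1$.*

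Say that TheoPouLa is *consistent* for $(f,G)$ if $\lim_{\lambda\to0}\limsup_nW_1(\mathcal L(\theta_n),\pi_\beta)=0$ from every starting point.

**Corollary 4.** *Fix $d\ge3$ and $\beta,\varepsilon,\eta,r,q,s$. TheoPouLa is consistent for every $(f,G)$ satisfying Assumptions 1–3 (with some $L$) if and only if $(\star)$ holds. The equivalence remains true if $f$ is restricted to smooth, strongly convex functions.*

## 3 Comparison with Existing Guarantees

**Lim and Sabanis (2024).** Their Lipschitz condition is imposed on $G$ itself. If $\mathbb E|G(0,X)|^2<\infty$, their hypotheses give Assumptions 1 and 2 with $s=q$. Theorem 1 then recovers their rates $\lambda^{1/2}$ in $W_1$ and $\lambda^{1/4}$ in $W_2$ for every $r>(q-1)/2$. The noisy example of Theorem 3 satisfies their Lipschitz condition with $q=2r+1$, so this range is optimal in their setting. Their constants are explicit, whereas ours are not.

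The first remark of their Section 2.1 states that the results extend to $\eta=0$ under dissipativity. By Theorem 2 this is false in general, even for exact gradients, and Theorem 1 identifies the range in which convergence does hold. The choice $r=0$ of their experiments is guaranteed exactly when $q<3$ and $s<1$. Theorem 3 concerns stationary laws and does not contradict those finite-time experiments.

**Brosse et al. (2019).** Their hypotheses H1 and H2 ask that $g$ be polynomially Lipschitz, that $|g|\to\infty$, and that $\liminf_{|\theta|\to\infty}\langle\theta,g\rangle/(|\theta||g|)>0$. Their Lemma 2 and Proposition 3 (arXiv numbering) conclude that TULAc is geometrically ergodic. The loss of Theorem 2 satisfies these hypotheses, since it is strongly convex and $|g|\le Cv$. Hence that conclusion fails.

The proof of their Lemma 2 bounds $\sum_i\theta^{(i)}g^{(i)}/(1+\lambda|g^{(i)}|)$ from below by replacing every denominator with the largest one. This step is not valid when some numerators are negative. Their results for TULA, and those conditional on their assumption A2, are unaffected.

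**Lytras et al. (2026).** Their coordinate-wise scheme differs from (2) and allows nonsmooth potentials. Its analysis assumes $\theta^{(i)}h^{(i)}(\theta)\ge c|\theta^{(i)}|^2-C$ for each $i$, which fails for every non-diagonal quadratic form. Theorem 1 needs no coordinate-wise condition, because it uses $u$ itself as the Lyapunov function. This is the usual approach to sign-type optimizers; see Crawshaw et al. (2022).

## 4 Toy Example

The loss in Theorem 2 is designed to reach the exact threshold. A weaker form of the failure already occurs for a simple polynomial. For $y\in\mathbb R$, consider
$$f(x_1,x_2)=\tfrac16\,(x_1^3-x_2^3-y)^2+\tfrac12\,(x_1^2+x_2^2). \tag{4}$$
This is the ridge-penalized square loss of a depth-three diagonal linear network with one observation. It is dissipative, since $\langle\theta,g\rangle\ge|\theta|^2-y^2/4$. Here the ridge penalty is part of $f$ and is tamed with it.

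**Proposition 5.** *For the loss (4) and $G=g$, no saturating scheme with $|\psi(x)-\operatorname{sign}x|\le C/|x|$ has an invariant probability measure. This covers TULAc and TheoPouLa with $\eta=0$, at every learning rate and temperature.*

Since $q=5$ here, Theorem 1 restores convergence for any $\eta>0$ and $r>1/2$. The condition $r\ge q/2$ would require $r\ge5/2$.

## 5 Overview of the Proofs

### 5.1 Auxiliary processes

Let $Q$ be the transition kernel of (2), let $\bar Q$ be the same kernel with $G$ replaced by $g$, and let $P_t$ be the semigroup of (1). For (2) we put $\sigma=\sqrt{2\lambda/\beta}$. For both (2) and (3), define
$$\vartheta_n=\theta_{n+1}-\sigma\xi_{n+1}.$$
This is the position after the drift and before the noise. It is a function of $(\theta_n,X_{n+1})$. The sequence $(\vartheta_n)$ is a Markov chain, and it is stationary when $(\theta_n)$ is. Its advantage is that its drift is averaged over a Gaussian step.

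The counterexamples depend on $\nu\ge1$, $\alpha>0$ and $K\ge\max(8,2\alpha)$. Each comes with a linear functional $S$.

**Problem A.** Let $S(\theta)=\theta^{(1)}+\theta^{(2)}+\theta^{(3)}$, $\ell_0=1$, and $\ell_i(\theta)=4\theta^{(i)}-S(\theta)$ for $i=1,2,3$. Put
$$\Lambda(\theta,\delta)=\delta\log\sum_{i=0}^3e^{\ell_i(\theta)/\delta},\qquad \delta(x)=\frac1{Kx^\alpha}.$$
Define $\rho(\theta)>0$ by $\rho=\Lambda(\theta,\delta(\rho))$. Thus $\rho$ is a smoothed maximum whose edges sharpen as it grows. Set
$$f=\tfrac12|\theta|^2+\tfrac{K}{\nu+1}\rho^{\nu+1},\qquad G=g.$$

**Problem B.** Let $S(\theta)=\theta^{(1)}$, $f=|\theta|^2/2$, and
$$G(\theta,X)=\theta+KX\big(1+|\theta^{(1)}|^2\big)^{\nu/2}e_1,\qquad \mathbb P(X=-1)=\tfrac34,\quad \mathbb P(X=3)=\tfrac14.$$
This problem satisfies Assumptions 1–3 with $q=1$ and $s=\nu$.

### 5.2 Primary estimates

The first lemma describes what the regularizer achieves on its own.

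**Lemma 6.** *Let $\eta>0$. There are $C_1,C_2\ge1$ and $\lambda_0>0$, depending only on $d,\beta,\eta,r$, such that for $\lambda\le\lambda_0$ and $R\ge C_1R_\lambda$,*
$$Q\Psi_R\le\tfrac12\Psi_R+C_2,\qquad\text{where }\ \Psi_R(\theta)=\exp\big((|\theta|-R)_+/\sqrt\lambda\big).$$
*The chain is geometrically ergodic, and $\pi^\lambda(\Psi_R)\le2C_2$.*

The next two lemmas give Theorem 1.

**Lemma 7.** *Under the hypotheses of Theorem 1, for each $p\ge2$ there are $\lambda_0,C,k$ such that $\sup_nQ^nv^p\le Cv^k$ for all $\lambda\le\lambda_0$ and $\varepsilon>0$.*

**Lemma 8.** *Under the same hypotheses, for each $p\ge1$ there are $\lambda_0,C,k$ such that*
$$\|Q^n(\theta,\cdot)-P_{n\lambda}(\theta,\cdot)\|_p\le C\sqrt\lambda\,v(\theta)^k$$
*for all $\theta$, $\lambda\le\lambda_0$, $\varepsilon>0$ and $n\le2/\lambda$.*

The last three lemmas give Theorems 2 and 3.

**Lemma 9.** *In Problem A, $f$ is smooth and $1$-strongly convex, $|g|\le Cv^\nu$, and Assumption 1 holds with $q=\nu+\alpha+1$. Suppose that $z\ge2$, $S(\theta)\ge3z$, and $\theta^{(1)},\theta^{(2)},\theta^{(3)}$ differ pairwise by at least $\delta(z)$. Then exactly one of $g^{(1)}(\theta),g^{(2)}(\theta),g^{(3)}(\theta)$ is positive, and all three have modulus at least $Kz^\nu/8$.*

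**Lemma 10.** *Consider Problem A or B. Let $z\ge2$, and let $\psi$ be bounded with $|\psi(x)-\operatorname{sign}x|\le1/12$ for $|x|\ge Kz^\nu/8$. If $S(\vartheta)\ge4z$, then*
$$-\mathbb E\,S\big(\psi(G(\vartheta+\sigma\xi,X))\big)\ge\frac14-4\|\psi\|_\infty\Big(\frac{3\sigma^2}{z^2}+\frac2{Kz^\alpha\sigma}\Big).$$

**Lemma 11.** *Let $M\ge2$, $y_0\ge0$, $\Gamma=\log(2M)$ and $\kappa=1/(2M^2)$. Define*
$$\phi(y)=\min\big\{e^{\Gamma(y-y_0-1)},\,e^{-\kappa(y-y_0-1)}\big\},\qquad\Phi(y)=\int_{-\infty}^y\phi ,$$
*so that $0<\Phi<\Phi(\infty)=\Gamma^{-1}+\kappa^{-1}$. Let $\Delta$ be a random variable with*
$$\mathbb Ee^{|\Delta|}\le M,\qquad\mathbb P(\Delta\ge1)\ge1/M. \tag{5}$$
*Then $\mathbb E\Phi(y+\Delta)-\Phi(y)\ge-2M\phi(y)$ for all $y$. If $y\le y_0$ or $\mathbb E\Delta\ge1/M$, then*
$$\mathbb E\Phi(y+\Delta)-\Phi(y)\ge\phi(y)/(2M).$$

### 5.3 Proofs of main results

**Proof of Theorem 1.** Assumption 3 gives $\langle\theta,h\rangle\ge c|\theta|^2-C$. Hence the generator $\mathcal A$ of (1) satisfies $\mathcal AV\le-cV+C$ for $V=(1+|\theta|^2)^{p/2}$. We use the standard consequences of this inequality (Meyn and Tweedie, 1993, Theorem 6.1; Roberts and Tweedie, 1996, Theorems 2.1 and 2.2). The diffusion does not explode, $\pi_\beta$ is invariant, and for probability measures $\mu,\mu'$,
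$$\sup_tP_tv^p\le Cv^p,\qquad\|(\mu-\mu')P_t\|_p\le Ce^{-ct}\|\mu-\mu'\|_p. \tag{6}$$

Choose $0=n_0<\dots<n_j=n$ with all gaps equal to $\lceil1/\lambda\rceil$, except that the first may be shorter. Then
$$\delta_{\theta_0}Q^n-\delta_{\theta_0}P_{n\lambda}=\sum_{i<j}\delta_{\theta_0}Q^{n_i}\big(Q^{n_{i+1}-n_i}-P_{(n_{i+1}-n_i)\lambda}\big)P_{(n-n_{i+1})\lambda}.$$
By (6) and Lemma 8, the $i$-th term has norm at most $Ce^{-c(j-i-1)}\sqrt\lambda\,Q^{n_i}v^k(\theta_0)$. By Lemma 7, the sum is at most $C\sqrt\lambda\,v(\theta_0)^{k}$, with a larger $k$. Also, (6) gives $\|\delta_{\theta_0}P_{n\lambda}-\pi_\beta\|_p\le Cv(\theta_0)^pe^{-c\lambda n}$. This proves the main bound.

The other bounds follow from $W_1(\mu,\mu')\le\|\mu-\mu'\|_1$ and $W_2^2(\mu,\mu')\le2\|\mu-\mu'\|_2$ (Villani, 2009, Theorem 6.15), and from the polynomial growth of $u$. ∎

**Proof of Theorem 2.** Take Problem A or B with $\nu=1$, $\alpha=q-2$ and $K=\max(8,2\alpha)$. Lemma 9 gives the stated properties of $f$. Let $Y_n=S(\vartheta_n)/a$. Given $\vartheta_n=\vartheta$, the increment $Y_{n+1}-Y_n$ has the law of
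$$\Delta=\frac\sigma aS(\xi)-S\big(\psi(G(\vartheta+\sigma\xi,X))\big).$$
This differs from a fixed nondegenerate Gaussian variable by at most $3\|\psi\|_\infty$. Hence (5) holds with some $M\ge8$ independent of $\vartheta$.

For $z$ large, Lemma 10 gives $\mathbb E\Delta\ge1/8$ whenever $Y_n\ge y_0:=4z/a$. Lemma 11 therefore yields, in every state,
$$\mathbb E[\Phi(Y_{n+1})\mid\vartheta_n]\ge\Phi(Y_n)+\phi(Y_n)/(2M).$$
Since $\Phi$ is bounded, $\sum_n\mathbb E\phi(Y_n)<\infty$. Thus $|Y_n|\to\infty$ almost surely.

The bounded submartingale $\Phi(Y_n)$ converges, and its limit must be $0$ or $\Phi(\infty)$. It follows that
$$\mathbb P(Y_n\to+\infty)\ge\mathbb E\Phi(Y_0)/\Phi(\infty)>0.$$
On this event the conditional mean increments are eventually at least $1/8$. The conditional variances are bounded, so the martingale strong law gives $\liminf Y_n/n\ge1/8$ there. As $|\theta_n-\vartheta_n|$ is bounded, both claims follow. ∎

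**Proof of Theorem 3.** Take Problem A or B with $\alpha=\nu=2r+1$. In Problem A, Lemma 9 gives $q=4r+3$. We choose $K$ in Step 2, and all constants introduced before it depend only on $d,\beta,\eta,r$. Throughout, $\lambda$ is small.

Start the chain from $\pi^\lambda$, which exists by Lemma 6. Put
$$N=R_\lambda/\sqrt\lambda,\qquad Y_n=S(\vartheta_n)/\sqrt\lambda,\qquad E=\{|\vartheta_0|\le3C_1R_\lambda\}.$$
We have $|\vartheta_0|\le|\theta_0|+2\sqrt{d\lambda}$. Lemma 6 and Markov's inequality give
$$\mathbb P(E^c)\le\pi^\lambda(|\theta|>2C_1R_\lambda)\le2C_2e^{-N}. \tag{7}$$

*Step 1: the increment.* Let $\psi=\sqrt\lambda\,T$. Then
$$|\psi|\le2,\qquad|\psi(x)-\operatorname{sign}x|\le(1+\sqrt\lambda|x|)^{-1}+\lambda. \tag{8}$$
Let $\tilde w(\theta)=\sqrt\lambda\,w(\theta)/(1+\sqrt\lambda|\theta|^{2r})$. Given $\vartheta_0=\vartheta$, the increment $Y_1-Y_0$ has the law of
$$\Delta=\sqrt{2/\beta}\,S(\xi)-S\big(\psi(G(\vartheta+\sigma\xi,X))\big)-S\big(\tilde w(\vartheta+\sigma\xi)\big).$$
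The radial and tangential derivatives of $\tilde w$ are at most $\eta\nu$, so $\tilde w$ is $\eta\nu$-Lipschitz. On $E$ we have $\sqrt\lambda|\vartheta|^{2r}\le(3C_1)^{2r}/R_\lambda$. Hence, on $E$,
$$\big|S(\tilde w(\vartheta+\sigma\xi))\big|\le C_3\big(|Y_0|/N+\sqrt\lambda|\xi|\big),\qquad|Y_0|/N\le6C_1. \tag{9}$$
Thus $|\Delta-\sqrt{2/\beta}\,S(\xi)|\le C+C_3\sqrt\lambda|\xi|$ on $E$. So (5) holds on $E$ with some $M\ge16$ that does not depend on $K$. Let $\Gamma,\kappa$ be as in Lemma 11.

*Step 2: the choice of constants.* Put $\gamma_1=1/(32C_3)$, and choose $\gamma>0$ with
$$4\gamma(2\Gamma+\kappa)\le\tfrac12\min(\kappa\gamma_1,1). \tag{10}$$
Set $z=\gamma R_\lambda$, $y_0=4\gamma N$ and $y_1=\gamma_1N$, so that $y_0<y_1$. Observe that
$$\sqrt\lambda\,Kz^\nu=K\gamma^\nu,\qquad Kz^\alpha\sigma=K\gamma^\nu\sqrt{2/\beta},$$
and that $\sigma/z\to0$ as $\lambda\to0$. By (8), we can fix $K$ so large that, for all small $\lambda$, Lemma 10 applies and its right-hand side is at least $1/8$. Together with (9), this gives
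$$\mathbb E\Delta\ge1/16\qquad\text{on }E\cap\{y_0\le Y_0\le y_1\}.$$

*Step 3: stationarity.* Since $Y_0$ and $Y_1$ have the same law, Lemma 11 gives
$$0=\mathbb E[\Phi(Y_1)-\Phi(Y_0)]\ge\frac{\mathbb E[\phi(Y_0);\,E,\ Y_0\le y_1]}{2M}-2Me^{-\kappa(y_1-y_0-1)}-\Phi(\infty)\,\mathbb P(E^c).$$
On $[-y_0,y_0]$ we have $\phi\ge e^{-\Gamma(2y_0+1)}$. By (7) and (10),
$$\mathbb P(|Y_0|\le y_0)\le Ce^{2\Gamma y_0}\big(e^{-\kappa(y_1-y_0)}+e^{-N}\big)\le Ce^{-cN}.$$
If $|\theta_0|\le\gamma R_\lambda$, then $|S(\vartheta_0)|\le\sqrt3\,|\vartheta_0|\le4\gamma R_\lambda$, that is, $|Y_0|\le y_0$. With (7), this proves the concentration bound.

That bound and Lemma 6 give $cR_\lambda\le\pi^\lambda(|\theta|)\le CR_\lambda$. The estimate for $W_1$ follows, because $\pi_\beta(|\theta|)$ is finite and does not depend on $\lambda$. ∎

**Proof of Corollary 4.** Sufficiency is Theorem 1. The class of problems grows with $q$ and $s$. Problem A has no gradient noise, and Problem B has $q=1$. Hence, if either inequality in $(\star)$ fails, the class contains one of the examples of Theorem 2 (when $\eta=0$) or Theorem 3 (when $\eta>0$). For small $\lambda$ these satisfy $\liminf_n\mathbb E|\theta_n|\ge cR_\lambda$, which rules out consistency. ∎

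**Proof of Proposition 5.** Write $\theta=(x_1,x_2)$, $t=|\theta|$ and $\Pi=x_1^3-x_2^3-y$. Then
$$g=(x_1+x_1^2\Pi,\ x_2-x_2^2\Pi).$$
Let $z$ be the smallest of $|x_1|,|x_2|,|x_1-x_2|$. By the triangle inequality, the other two are at least $t/3$.

Suppose that $t$ is large and $z\ge t^{-3/2}$. Since $|x_1^3-x_2^3|\ge|x_1-x_2|t^2/2$, we have $|\Pi|\ge|x_1-x_2|t^2/4$. Hence $|x_i\Pi|\ge zt^3/12\ge2$ for $i=1,2$. The two entries of $g$ therefore have opposite signs and moduli at least $z^2t^3/24$. Using the boundedness of $\psi$ in the remaining cases, we obtain for all $\theta$
$$|\psi(g^{(1)})+\psi(g^{(2)})|\le C\min(1,z^{-2}t^{-3}).$$

Now let $\theta=\vartheta+\sigma\xi$ with $|\vartheta|\ge1$. Then $\mathbb P(t<|\vartheta|/2)\le C|\vartheta|^{-2}$, and each of $x_1,x_2,x_1-x_2$ has a density bounded by $C$. Since $\int_{\mathbb R}\min(1,x^{-2}|\vartheta|^{-3})\,\mathrm dx=4|\vartheta|^{-3/2}$, the left-hand side above has mean at most $C|\vartheta|^{-3/2}$. With $Y_n=\vartheta_n^{(1)}+\vartheta_n^{(2)}$ and $\Delta=Y_1-Y_0$, we get
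$$|\mathbb E[\Delta\mid\vartheta_0]|\le CY_0^{-3/2}\ \text{ on }\{Y_0\ge2\},\qquad\mathbb P(\Delta\ge2\mid\vartheta_0)\ge c\ \text{ everywhere}. \tag{11}$$

We finish with an argument in the spirit of Lamperti (1963). Suppose that the chain is stationary. For each integer $j\ge2$,
$$\mathbb E[(Y_1-j)_+-(Y_0-j)_+]=0,$$
by truncation and dominated convergence, since $\mathbb E|\Delta|<\infty$. The integrand is at least $\Delta$ on $\{Y_0>j\}$. It is nonnegative on $\{Y_0\le j\}$, and at least $1$ on $\{j-1<Y_0\le j,\ \Delta\ge2\}$. Hence
$$c\,\mathbb P(j-1<Y_0\le j)\le C\,\mathbb E[Y_0^{-3/2};\,Y_0>j].$$
Summing over $j>j_0$ gives $c\,\mathbb P(Y_0>j_0)\le Cj_0^{-1/2}\,\mathbb P(Y_0>j_0)$. Thus $Y_0$ is almost surely bounded above. Since $Y_1$ has the same law, this contradicts the second part of (11). ∎

## 6 Conclusion and Discussion

In TheoPouLa the regularizer has two tasks. It confines the diffusion, and it must also overcome an outward drift that element-wise taming creates in narrow valleys. The second task remains when the loss is strongly convex and the gradient is exact. Condition $(\star)$ states exactly what it requires.

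Two questions are left open. We have not determined the curvature thresholds in dimension two, where Proposition 5 shows that failure is still possible. Nor have we estimated the time the chain of Theorem 3 needs to leave the neighbourhood of the minimizer, which we expect to be very long for small $\lambda$.

## Appendix: Proofs of the Lemmas in Section 5

For $\lambda\le1$, the function $\tau$ is $1$-Lipschitz, and
$$|T|\le\frac2{\sqrt\lambda},\qquad|T-\tau|\le\sqrt\lambda,\qquad|T(x)-x|\le\sqrt\lambda(1+x^2). \tag{12}$$
The identity $(1+\sqrt\lambda|x|)(\tau(y)-\tau(x))=y-x+\sqrt\lambda\,\tau(y)(|x|-|y|)$ gives
$$|x|\,|\tau(y)-\tau(x)|\le2|\tau(x)|\,|y-x|. \tag{13}$$
None of these bounds involves $\varepsilon$.

**Proof of Lemma 6.** Let $\omega(x)=\eta x^{2r}/(1+\sqrt\lambda x^{2r})$ and $\zeta=2\sqrt d+\sqrt{2/\beta}\,|\xi_1|$. For small $\lambda$ we have $\lambda\omega\le1$, so a step from $\theta$ satisfies
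$$|\theta_1|\le|\theta|-\lambda|\theta|\,\omega(|\theta|)+\sqrt\lambda\,\zeta. \tag{14}$$
Put $C_2=\mathbb Ee^\zeta$ and $a_0=\log(2C_2)$, and choose $C_1\ge1$ with $\eta C_1^\nu\ge2a_0$. The function $x\omega(x)$ is increasing. So, for $x\ge C_1R_\lambda$ and small $\lambda$,
$$\lambda x\omega(x)\ge\frac{\sqrt\lambda\,\eta C_1^\nu}{1+C_1^{2r}/R_\lambda}\ge a_0\sqrt\lambda.$$
Treating $|\theta|\ge R$ and $|\theta|<R$ separately, we get $\Psi_R(\theta_1)\le(e^{-a_0}\Psi_R(\theta)+1)e^\zeta$. Taking expectations proves the drift inequality.

The transition density is bounded below on compact subsets of $\mathbb R^d\times\mathbb R^d$, and $\Psi_R$ has compact sublevel sets. Harris' theorem (Hairer and Mattingly, 2011) gives geometric ergodicity and $\pi^\lambda(\Psi_R)<\infty$. Integrating the drift inequality gives $\pi^\lambda(\Psi_R)\le2C_2$. ∎

**Proof of Lemma 7.** Let $U=1+u-\min u$ and $b=\max(q,\nu)-1$. By $(\star)$, $b\le1$ if $\eta=0$ and $b<2\nu$ if $\eta>0$. Assumption 1, and Assumption 3 integrated along rays, give
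$$|h(\theta)-h(\theta')|\le C(v(\theta)+v(\theta'))^b|\theta-\theta'|,\qquad|h|\le Cv^{b+1},\qquad cv^{\nu+1}\le U\le Cv^{b+2}.$$
Let $\mathcal D_\lambda=\mathbb R^d$ if $\eta=0$, and $\mathcal D_\lambda=\{|\theta|\le2C_1R_\lambda\}$ if $\eta>0$. On $\mathcal D_\lambda$ we have $\sqrt\lambda|w|\le C$. Below, $o(\cdot)$ refers to the limit $\lambda+1/|\theta|\to0$ with $\theta\in\mathcal D_\lambda$. Define
$$J=\langle g,\tau(g)\rangle,\qquad\mathcal E=J+|w|^2,\qquad m=\sqrt\lambda|h|+\lambda v^b.$$
From the definition of $\tau$,
$$J\ge|\tau(g)|^2,\qquad J\ge\frac{|g|^2}{1+\sqrt\lambda|g|}=|g|\,\tau(|g|),\qquad|\tau(g)|\le\sqrt d\,\tau(|g|),\qquad|g|\le1+2J. \tag{15}$$

*Step 1: consequences of $(\star)$.* We claim that $m\le CU$ on $\mathcal D_\lambda$, and that
$$v^b=o(\mathcal E),\qquad v^s(|\tau(g)|+|w|)=o(\mathcal E),\qquad m=o(U). \tag{16}$$

Suppose that $\eta=0$. Then $|g|\ge cv$ for large $|\theta|$, so $\mathcal E\ge cv\,\tau(|g|)$ and $\tau(|g|)=(|g|^{-1}+\sqrt\lambda)^{-1}\to\infty$. The first two relations follow from $b\le1$, $s<1$ and (15). Also $m\le C\sqrt\lambda\,v^2\le C\sqrt\lambda\,U$.

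Suppose that $\eta>0$. Then $\mathcal E\ge cv^{2\nu}$ for large $|\theta|$, and $|\tau(g)|+|w|\le2\sqrt{\mathcal E}$. The first two relations follow from $b<2\nu$ and $s<\nu$. On $\mathcal D_\lambda$ we have $\sqrt\lambda\le Cv^{-\nu}$, so $m\le Cv^{b-2\nu}U$. This proves the claim.

In particular $\mathcal E\to\infty$. By (15), $|h|^2\le2\mathcal E(1+\sqrt\lambda|g|)\le C\mathcal E(1+m)$. Therefore
$$m^2\le2\lambda|h|^2+2m\lambda v^b=o(\lambda U\mathcal E). \tag{17}$$

*Step 2: descent.* Let $\Xi=\mathbb ET(G)-\tau(g)$. By (12), (13) and Assumption 2,
$$|\Xi|\le Cv^s,\qquad|\langle g,\Xi\rangle|\le2Lv^s|\tau(g)|+\sqrt{d\lambda}\,|g|.$$
So $\langle h,\Xi\rangle=o(\mathcal E)$ by (15) and (16). On $\mathcal D_\lambda$ we have $\sqrt\lambda|\theta|^{2r}\le C/R_\lambda=o(1)$. Hence
$$\langle h,\mathbb EH_\lambda\rangle=J+\langle w,\tau(g)\rangle+(1-o(1))\big(|w|^2+\langle g,w\rangle\big)+o(\mathcal E).$$
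By (15), $\langle w,\tau(g)\rangle\ge-\mathcal E/2$. By Assumption 3, $\langle g,w\rangle\ge-o(1)|w|^2$. We conclude that
$$\langle h,\mathbb EH_\lambda\rangle\ge(\tfrac12-o(1))\,\mathcal E. \tag{18}$$

*Step 3: one step of the chain.* Start from $\theta\in\mathcal D_\lambda$ and let $D=U(\theta_1)-U(\theta)$. Since $|\theta_1-\theta|\le C\sqrt\lambda(1+|\xi_1|)$, Taylor's formula gives
$$|D|\le Cm(1+|\xi_1|)^{b+2},\qquad\big|\mathbb ED+\lambda\langle h,\mathbb EH_\lambda\rangle\big|\le C\lambda v^b. \tag{19}$$

The drift of $U$ need not be geometric. To obtain a bound uniform in time, of the kind proved by Pemantle and Rosenthal (1999), we use the functions
$$\chi_t(x)=\frac{x^{p+2}}{(x+t)^2},\qquad x\ge1,\ t\ge0.$$
They satisfy
$$\frac{p\chi_t}x\le\chi_t'\le\frac{(p+2)\chi_t}x,\qquad|\chi_t''|\le\frac{C\chi_t}{x^2},\qquad\chi_{t+\lambda}\ge\Big(1-\frac{2\lambda}x\Big)\chi_t.$$
Moreover, $\chi_t/x^2$ is nondecreasing and $\chi_t/x^{p+2}$ is nonincreasing. Write $U=U(\theta)$. It follows that $|\chi_t''|\le C(1+|D|/U)^p\chi_t(U)/U^2$ on $[1,U+|D|]$. Since $m\le CU$, (19) yields
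$$\mathbb E\chi_t(U(\theta_1))\le\chi_t(U)+\chi_t'(U)\,\mathbb ED+C\chi_t(U)\,m^2/U^2. \tag{20}$$

We now distinguish three regions.

- By (16)–(19), there are $R_0$ and $\lambda_0$ such that, for $\theta\in\mathcal D_\lambda$, $|\theta|\ge R_0$ and $\lambda\le\lambda_0$, the right-hand side of (20) is at most $(1-2\lambda/U)\chi_t(U)\le\chi_{t+\lambda}(U)$.
- For $\theta\in\mathcal D_\lambda$ with $|\theta|\le R_0$, we have $|\mathbb ED|+m^2\le C\lambda$ and $\chi_t(U)\le C(1+t)^{-2}$.
- For $\theta\notin\mathcal D_\lambda$, (14) gives $\mathbb E\chi_t(U(\theta_1))\le C(1+t)^{-2}v^k$, with $k=(b+2)(p+2)$.

Thus, for every $\theta$,
$$\mathbb E\chi_t(U(\theta_1))\le\chi_{t+\lambda}(U(\theta))+\frac C{(1+t)^2}\big(\lambda+v(\theta)^k\mathbf 1_{\theta\notin\mathcal D_\lambda}\big). \tag{21}$$

*Step 4: iteration.* If $\eta>0$ and $|\theta_0|>C_1R_\lambda$, Lemma 6 with $R=|\theta_0|$ gives $\sup_n\mathbb E\Psi_R(\theta_n)\le2C_2$. This implies $\mathbb Ev(\theta_n)^p\le Cv(\theta_0)^p$, as required.

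If $\eta>0$ and $|\theta_0|\le C_1R_\lambda$, take $R=C_1R_\lambda$ instead. Outside $\mathcal D_\lambda$ we have $\Psi_R\ge e^{|\theta|/(2\sqrt\lambda)}\ge cv^k/\lambda$. Hence
$$\mathbb E[v(\theta_j)^k;\,\theta_j\notin\mathcal D_\lambda]\le C\lambda\qquad\text{for all }j.$$
This also holds, trivially, if $\eta=0$. In these two cases, apply (21) at $\theta_j$ with $t=(n-1-j)\lambda$ and sum over $j<n$. Since $\chi_0(x)=x^p\ge\chi_t(x)$,
$$\mathbb EU(\theta_n)^p\le U(\theta_0)^p+C\sum_{i\ge0}\frac\lambda{(1+i\lambda)^2}\le U(\theta_0)^p+C.$$
The bounds on $U$ complete the proof. ∎

**Proof of Lemma 8.** We follow the entropy method of Dalalyan (2017) and Durmus and Moulines (2017). The Cauchy–Schwarz inequality and the bound $\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2\le\mathrm{KL}(\mu|\mu')$ give
$$\|\mu-\mu'\|_p^2\le2\big(\mu(v^{2p})+\mu'(v^{2p})\big)\,\mathrm{KL}(\mu|\mu').$$
Lemma 7 applies to both $Q$ and $\bar Q$, and (6) bounds the moments of $P_t$. It therefore suffices to bound $\mathrm{KL}(\delta_\theta Q^n|\delta_\theta\bar Q^n)$ and $\mathrm{KL}(\delta_\theta\bar Q^n|\delta_\theta P_{n\lambda})$ by $C\lambda v(\theta)^k$.

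After an affine change of variables, $\bar Q(\theta,\cdot)$ is the law of $\xi$ and $Q(\theta,\cdot)$ is the law of $\xi+A$, where
$$A=\sqrt{\lambda\beta/2}\,\big(T(g)-T(G)\big)$$
is independent of $\xi$. By (12) and Assumption 2,
$$|A|\le C,\qquad\mathbb E|A|^2\le C\lambda v^{2s},\qquad|\mathbb EA|\le C\lambda(1+\mathbb E|G|^2)\le C\lambda v^k.$$
Let $A'$ be an independent copy of $A$. Relative entropy is at most the chi-square divergence, which here equals
$$\mathbb Ee^{\langle A,A'\rangle}-1\le|\mathbb EA|^2+C(\mathbb E|A|^2)^2\le C\lambda^2v^k.$$
The chain rule for relative entropy, Lemma 7 and $n\lambda\le2$ give the first bound.

For the second bound, let $\bar H$ be the drift of $\bar Q$ and let $\underline t=\lambda\lfloor t/\lambda\rfloor$. Interpolate the $\bar Q$-chain by $\mathrm d\bar\theta_t=-\bar H(\bar\theta_{\underline t})\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t$. This process and (1) have locally bounded drifts and do not explode. Girsanov's theorem, with localization, gives
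$$\mathrm{KL}(\delta_\theta\bar Q^n|\delta_\theta P_{n\lambda})\le\frac\beta4\int_0^{n\lambda}\mathbb E\big|h(\bar\theta_t)-\bar H(\bar\theta_{\underline t})\big|^2\,\mathrm dt.$$
By (12), $|\bar H-h|\le C\sqrt\lambda\,v^k$. Also,
$$|\bar\theta_t-\bar\theta_{\underline t}|\le C\sqrt\lambda\,v(\bar\theta_{\underline t})+C|B_t-B_{\underline t}|.$$
Since $h$ is polynomially Lipschitz, the integrand is at most $C\lambda\,\mathbb Ev(\bar\theta_{\underline t})^k$. Lemma 7 completes the proof. ∎

**Proof of Lemma 9.** *Convexity.* The function $\Lambda$ is smooth and jointly convex for $\delta>0$, because it is the perspective of log-sum-exp composed with an affine map. Put $p_i=e^{(\ell_i-\Lambda)/\delta}$, so that $\sum_ip_i=1$. Then
$$\partial_\delta\Lambda=\mathcal H:=-\sum_ip_i\log p_i\in[0,\log4],\qquad\max_i\ell_i<\Lambda\le\max_i\ell_i+\delta\log4.$$
The map $x\mapsto x-\Lambda(\theta,\delta(x))$ has derivative at least $1$ and is negative at $x=1$. Hence $\rho$ is well defined and smooth, and
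$$1\le\max_i\ell_i<\rho\le\max_i\ell_i+1\le Cv.$$
The epigraph of $\rho$ is $\{(\theta,x):x>0,\ \Lambda(\theta,\delta(x))\le x\}$. This set is convex, since $\delta(\cdot)$ is convex and $\Lambda$ is jointly convex and nondecreasing in $\delta$. Thus $\rho$ is convex and $f$ is $1$-strongly convex.

*Derivatives.* From now on, evaluate $p_i$ and $\mathcal H$ at $\delta=\delta(\rho)$. Implicit differentiation and $K\ge2\alpha$ give
$$g=\theta+K\rho^\nu\nabla\rho,\qquad\nabla\rho=\zeta\sum_ip_i\nabla\ell_i,\qquad\zeta=\Big(1+\frac{\alpha\mathcal H}{K\rho^{\alpha+1}}\Big)^{-1}\in[\tfrac12,1].$$
So $|\nabla\rho|\le C$ and $|g|\le Cv^\nu$. From $\log p_i=K\rho^\alpha(\ell_i-\rho)$ we obtain
$$|\nabla\log p_i|\le C\rho^\alpha(1+|\log p_i|).$$
The function $x(1+|\log x|)^2$ is bounded on $(0,1]$. Hence the gradients of $p_i$, $\mathcal H$ and $\zeta$ are at most $C\rho^\alpha$. It follows that $\|\nabla^2\rho\|\le C\rho^\alpha$ and $\|\nabla^2f\|\le Cv^{\nu+\alpha}$. This is Assumption 1 with $q=\nu+\alpha+1$.

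*Signs.* By symmetry, assume that $\theta^{(1)}$ is the largest of the three coordinates. Since $3z\le S\le3\theta^{(1)}$,
$$\rho>\ell_1\ge\theta^{(1)}\ge z\ge2.$$
For $j=2,3$ we have $-\theta^{(j)}\le2\theta^{(1)}-S\le\ell_1$. Thus
$$|\theta^{(j)}|\le\rho\le K\rho^\nu/8,\qquad j=1,2,3.$$
Next, $\delta(\rho)\le\delta(z)\le1/8$, so $\ell_1-\ell_j\ge4\delta(\rho)$ for $j=0,2,3$. For these $j$ we get $p_j\le e^{-4}<1/50$. Since $\partial_j\rho=\zeta(4p_j-1+p_0)$ for $j=1,2,3$,
$$\partial_1\rho\ge\tfrac14,\qquad\partial_2\rho\le-\tfrac14,\qquad\partial_3\rho\le-\tfrac14.$$
Therefore $g^{(1)}\ge K\rho^\nu/8$ and $g^{(2)},g^{(3)}\le-K\rho^\nu/8$. As $\rho\ge z$, the claim follows. ∎

**Proof of Lemma 10.** Let $\theta=\vartheta+\sigma\xi$. By Chebyshev's inequality, $\mathbb P(S(\theta)<3z)\le3\sigma^2/z^2$.

In Problem A, each difference $\theta^{(i)}-\theta^{(j)}$ has density at most $1/(2\sigma\sqrt\pi)$. So the probability that one of the three differences has modulus below $\delta(z)$ is at most $2\delta(z)/\sigma$. Outside these two events, Lemma 9 gives $-S(\psi(g))\ge1-3/12\ge1/4$.

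In Problem B, if $S(\theta)\ge3z$, then $G^{(1)}$ has the sign of $X$ and modulus at least $(K-1)z^\nu\ge Kz^\nu/8$. The mean of $-\psi(G^{(1)})$ over $X$ is then at least $1/2-1/12\ge1/4$.

In both problems, $-S(\psi(G))\ge-3\|\psi\|_\infty$ on the exceptional events. Since $3\|\psi\|_\infty+1/4\le4\|\psi\|_\infty$, the bound follows. ∎

**Proof of Lemma 11.** The slope of $\log\phi$ is everywhere at least $-\kappa$. Hence, for either sign of $\Delta$,
$$\Phi(y+\Delta)-\Phi(y)\ge\phi(y)\,\frac{1-e^{-\kappa\Delta}}\kappa\ge\phi(y)\big(\Delta-\kappa e^{|\Delta|}\big).$$
Since $\kappa M=1/(2M)$, taking expectations proves the first claim and the case $\mathbb E\Delta\ge1/M$.

If $y\le y_0$, then $\Phi(y)=\phi(y)/\Gamma$ and $\Phi(y+1)=2M\Phi(y)$. As $\Phi$ is positive and increasing,
$$\mathbb E\Phi(y+\Delta)\ge\Phi(y+1)\,\mathbb P(\Delta\ge1)\ge2\Phi(y).$$
The mean increment is therefore at least $\phi(y)/\Gamma\ge\phi(y)/(2M)$. ∎
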